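# Sums of squares from data points in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Després and Herda compute a weighted sum of squares from its values at given points by minimizing a convex function built on the inverse of a dense matrix. We show that, in any fixed dimension $d$, this function can be replaced by a sum of independent functions of the same kind whose matrices have polylogarithmic order. The new function is strictly convex and coercive for all points and all data. On a product of simplices, a sum of squares of degree $n$ is decomposed to accuracy $\varepsilon$, in degree $(1+o(1))n$, with $N\log^{O(1)}(N/\varepsilon)$ operations, where $N\asymp n^d$ is the number of coefficients. The known interior-point bounds, which keep the degree $n$, are at least $N^{5/2}$. Our bound extends to all polytopes and all regular semi-algebraic sets once the matrices are assembled. We also prove that the order of the matrices is optimal, and that small matrices require an increase of the degree.

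## 1. Introduction

In a high order discretization, a polynomial is known through its values at prescribed points of a cell, and it often has to be non-negative on the whole cell. For this purpose Després and Herda [5] proposed to compute a sum of squares (SOS) directly from the values. They minimize the trace of the inverse of a matrix pencil plus a linear term. Their main theorem gives a unique critical point, hence a decomposition, in two situations. The first is a positive polynomial on a segment. The second is a small perturbation of a multivariate SOS, provided the matrices of the pencil are linearly independent. If $N$ is the dimension of the polynomial space, they estimate the cost of one iteration at $O(N^4)$, and they give no bound on the number of iterations. The aim of this paper is to remove these hypotheses and to make the total cost nearly linear in $N$.

The best complexity bounds we know in several variables come from interior-point methods on interpolation data, due to Papp and Yıldız [11] and to Jiang, Natura and Weinstein [7]. They apply to general SOS programs and preserve the degree. In fixed dimension both are $N^{2.87}$ up to lower order factors, with the matrix multiplication exponent used in [7], and no value of that exponent brings them below $N^{5/2}$. General semidefinite solvers continue to improve [14], but any method that forms a dense Gram matrix needs of the order of $N^2$ operations. In one variable fast root finding is available, and Legat, Yuan and Parrilo [8] obtain gradient steps of nearly linear cost. On the negative side, Averkov [1] proved that the SOS cone has no exact semidefinite description with blocks smaller than the Gram matrix. See [13] for obstructions to approximating the semidefinite cone with small blocks. The degree at which a positive polynomial becomes a SOS is a separate question, for which we refer to [4, 15].

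Our method is a localization in space, and several of its ingredients have antecedents. Gluing local approximations is the principle of the partition of unity method [2]. Local SOS models are combined in [3, 15] to prove degree bounds. Moroz [9] obtains fast univariate algorithms by replacing a polynomial of high degree with local pieces of low degree. What we add is that the SOS problem itself splits into independent problems of polylogarithmic size, with an exponentially small error and almost no loss in the degree.

Let $\mathrm P^n$ be the space of real polynomials of total degree at most $n$ in $d$ variables, and $N=\dim \mathrm P^n$. Let
$$\mathbb K=\{x\in\mathbb R^d : g_j(x)\ge0,\ 1\le j\le j_*\}$$
be compact. The weights $g_j$ are nonzero polynomials, and their list may contain $1$ and products of other weights. For $n\ge\max(2,\max_j\deg g_j)$, let $\Sigma_n$ be the cone of polynomials
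$$p=\sum_{j=1}^{j_*}g_j\sum_i q_{ij}^2,\qquad q_{ij}\in \mathrm P^{n_j},\quad n_j=\lfloor (n-\deg g_j)/2\rfloor. \tag{1.1}$$

A non-empty compact set $\Omega$ is called *regular* if it has a description $\Omega=\{u_1\ge0,\dots,u_{l_*}\ge0\}$ by polynomials satisfying the Mangasarian–Fromovitz condition: at each $x\in\Omega$ there is a vector $w$ with $\nabla u_l(x)\cdot w>0$ for all $l$ such that $u_l(x)=0$. Balls and polytopes with non-empty interior are regular. So are compact sets whose active constraints have independent gradients.

We fix a regular set $\Omega\supset\mathbb K$, namely $\mathbb K$ itself when it is regular and a box otherwise. We write $\|\cdot\|_\Omega$ for the uniform norm. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\Omega$ and the weights.

Let $\Sigma_n(R)$ be the set of polynomials (1.1) with $\|\sum_iq_{ij}^2\|_\Omega\le R$ for all $j$. On a regular set this is no restriction, since Lemma 2.2 will give
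$$\Omega=\mathbb K,\quad p\in\Sigma_n\quad\Longrightarrow\quad p\in\Sigma_n\big(n^C\|p\|_{\mathbb K}\big).\tag{1.2}$$

The data are arbitrary points $x_1,\dots,x_m\in\mathbb K$ and values $y_1,\dots,y_m\in[-1,1]$. We write $\|p-y\|_2^2=\sum_r(p(x_r)-y_r)^2$.

**Problem 1.1.** Given $R\ge1$, $0<\varepsilon\le1/2$ and an integer $0\le k\le n$, compute an element of $\Sigma_{n+k}$, with its decomposition, which fits the data as well as any element of $\Sigma_n(R)$, up to $O(\varepsilon)$.

The results are expressed with the quantities
$$\Lambda=\frac{mnR}{\varepsilon},\qquad L=\log\Lambda,\qquad b=\Big(\frac{nL}{k+L}\Big)^d. \tag{1.3}$$
Thus $b=n^d$ for $k=0$, while $b\le (L/\delta)^d$ for $k\ge\delta n$. Costs are counted in exact real arithmetic, with elementary functions at unit cost.

**Theorem 1.2.** *For all points and values, the function $G$ constructed in Section 2 satisfies the following.*

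1. *It has $O(m)$ variables and is a sum of functions of disjoint groups of variables,*
$$G_\nu(\lambda_\nu)=\operatorname{tr}\Big[\Big(I+\sum_{r\in S_\nu}\lambda_{\nu r}B_{\nu r}\Big)^{-1}\Big]+\sum_{r\in S_\nu}\lambda_{\nu r}y_{\nu r}+\frac\tau4\|\lambda_\nu\|^2. \tag{1.4}$$
*The symmetric matrices $B_{\nu r}$ have order $O(b)$ and do not depend on $y$. The function $G$ is closed, strictly convex and coercive, and it has a unique critical point in its open domain $\mathcal D$.*

2. *Each $\lambda\in\mathcal D$ gives a polynomial $p[\lambda]\in\Sigma_{n+k}$ with an explicit decomposition. If $\|\nabla G(\lambda)\|\le1$, then*
$$\|p[\lambda]-y\|_2\le\inf_{p\in\Sigma_n(R)}\|p-y\|_2+\|\nabla G(\lambda)\|+\varepsilon. \tag{1.5}$$

3. *Once $G$ is assembled, a point with $\|\nabla G(\lambda)\|\le\varepsilon$ is found in $O(\sqrt b\,L)$ Newton steps and $O(m\,b^{9/2}L)$ operations. If $\Omega$ is a product of simplices, the assembly costs $O(m\,b^4L+n\log n)$ operations.*

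Products of simplices include segments, triangles, tetrahedra, prisms and boxes. On other sets the assembly is done once for a given family of points, like the offline stage of [11].

**Corollary 1.3 (Nearly linear time).** *Let $\mathbb K$ be regular. For each $n$ there are $m=O(N)$ points of $\mathbb K$ with the following property. Let $0<\delta\le1$, and let $p\in\Sigma_n$ satisfy $\|p\|_{\mathbb K}\le1$. From the values $p(x_r)$ one computes a decomposition of some $\sigma\in\Sigma_{n+\lceil\delta n\rceil}$ with $\|p-\sigma\|_{\mathbb K}\le\varepsilon$ in*
$$O\big(N\,\delta^{-9d/2}\log^{9d/2+1}(n/\varepsilon)\big)$$
*operations after assembly. On a product of simplices the points are explicit and the bound includes the assembly.*

For $\delta=1/\log n$ the degree is $(1+o(1))n$ and the cost is $N\log^{O(1)}(N/\varepsilon)$, which is the size of the input up to logarithms. No strict positivity is required of $p$.

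For $k=0$ the construction reduces to a regularized form of the function of [5]. It then gives an exact decomposition of every $p\in\Sigma_n$ as $\varepsilon\to0$ (Proposition 3.1). The next theorem shows that the trade-off (1.3) between degree, accuracy and order of the matrices is sharp.

**Theorem 1.4 (Optimal order of the matrices).** *Let $\mathbb K=[-1,1]^d$. Assume that the weights include $1$ and are products of distinct factors among the $1\pm x_i$. There are $c,C>0$ such that the following holds for $n\ge C$, $0\le k\le cn$ and $0<\varepsilon\le n^{-C}$, with $L=\log(1/\varepsilon)$.*

*Let $W_1,\dots,W_J$ be spaces of polynomials of dimension at most $\beta$. Suppose that every $p\in\Sigma_n$ with $\|p\|_{\mathbb K}\le1$ is within $\varepsilon$, uniformly on $\mathbb K$, of a sum of terms $g_jw^2$, each of degree at most $n+k$ and with $w\in W_1\cup\dots\cup W_J$. Then*
$$\beta+\frac{\log J}{L}\ \ge\ c\Big(\frac{nL}{k+L}\Big)^d.$$

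Section 2 constructs $G$, and Section 3 proves (1.5). Section 4 describes the minimization and proves Corollary 1.3. Theorem 1.4 is proved in Section 5. Appendix A treats the assembly. The classical inequalities of Markov and Bernstein used below can be found in [6].

## 2. Construction of $G$ (Proof of Theorem 1.2 item 1)

### 2.1. A regularized dual function

Take symmetric matrices $B_1,\dots,B_\mu$ of order $\beta$, a vector $z\in\mathbb R^\mu$ and $\tau>0$. Put $M(\lambda)=I+\sum_r\lambda_rB_r$ and $\mathcal A(X)=(\operatorname{tr}B_rX)_r$. Define
$$F(\lambda)=\operatorname{tr}M(\lambda)^{-1}+\langle\lambda,z\rangle+\frac\tau4\|\lambda\|^2$$
if $M(\lambda)\succ0$, and $F(\lambda)=+\infty$ otherwise. The case $\tau=0$ is the function of [5]. The extra term corresponds to the usual quadratic penalization of the interpolation constraints. For a square matrix $U$ of order $\beta$, set
$$\Phi(U)=\|\mathcal A(UU^t)-z\|^2+\tau\|U-I\|_F^2,$$
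where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 2.1.** *The function $F$ is closed, strictly convex and coercive, and has a unique critical point. For all $\lambda$ in its domain and all $U$,*
$$\Phi(M(\lambda)^{-1})\le\Phi(U)+\|\nabla F(\lambda)\|^2. \tag{2.1}$$

*Proof.* For a direction $\dot\lambda$, put $E=M^{-1/2}(\sum_r\dot\lambda_rB_r)M^{-1/2}$. The derivatives in this direction are
$$F''=2\operatorname{tr}(M^{-1}E^2)+\frac\tau2\|\dot\lambda\|^2,\qquad F'''=-6\operatorname{tr}(M^{-1}E^3). \tag{2.2}$$
Hence $F$ is strongly convex. It also tends to $+\infty$ at the boundary of its domain, which proves the first assertion.

Next put $e(U)=\mathcal A(UU^t)-z-\frac\tau2\lambda$. Expanding the square gives
$$\Phi(U)=\|e(U)\|^2+\tau\big[\operatorname{tr}(U^tMU)-2\operatorname{tr}U\big]+\text{terms independent of }U.$$
The bracket is minimal at $U=M^{-1}$, and $e(M^{-1})=-\nabla F(\lambda)$. This proves (2.1). ∎

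### 2.2. Polynomials on a regular set

Add to the constraints $u_l$ the $d$ functions $C+x_i$, with $C$ so large that they are positive on $\Omega$. Then rescale all constraints so that $0\le u_l\le1/2$ on $\Omega$. By compactness there is $c_0>0$ such that every $\xi\in\Omega$ has a unit vector $w$ satisfying
$$u_l(\xi)\ge c_0\quad\text{or}\quad\nabla u_l(\xi)\cdot w\ge c_0,\qquad\text{for each } l. \tag{2.3}$$

**Lemma 2.2.** *If $g$ is $1$ or one of the weights, then $\|q\|_\Omega\le n^C\|gq\|_{L^2(\Omega)}$ for all $q\in \mathrm P^n$.*

*Proof.* By (2.3) and Taylor's formula, $\Omega$ contains the cone $\{\xi+zv:0\le z\le c,\ |v-w|\le c\}$. Markov's inequality on the segments of these cones gives $\|\nabla q\|_\Omega\le Cn^2\|q\|_\Omega$.

Take for $\xi$ a maximum point of $|q|$. Its cone contains a ball of radius $\rho=cn^{-2}$ on which $|q|\ge\|q\|_\Omega/2$. The $L^2$ norm of $g$ on this ball is at least $c\rho^{\deg g+d/2}$, as one sees by rescaling to the unit ball and considering a coefficient of top degree. ∎

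If $\Omega=\mathbb K$, then $0\le g_j\sum_iq_{ij}^2\le p$ on $\Omega$, so (1.2) follows.

We fix on each $\mathrm P^{n_j}$ a Euclidean norm $|\cdot|_j$ such that
$$n^{-C}\|q\|_\Omega\le|q|_j\le n^C\|q\|_\Omega. \tag{2.4}$$
By Lemma 2.2 the norm of $L^2(\Omega)$ is admissible. On products of simplices we use the norm of Appendix A instead.

We say that $q$ *vanishes to order $t$* at $\xi$ if all its derivatives of order less than $t$ vanish there. The next lemma shows that, on a small patch, a polynomial is almost determined by few derivatives at one point. The patches have width of order $h$ in the interior and $h^2$ across the boundary.

**Lemma 2.3.** *There are $h_0\in(0,1]$ and $C_1$ with the following property. Let $0<h\le h_0$, and let $x,\xi\in\Omega$ satisfy $|\sqrt{u_l(x)}-\sqrt{u_l(\xi)}|\le2h$ for all $l$. If $q\in \mathrm P^n$ vanishes to order $t$ at $\xi$, then*
$$|q(x)|\le3^{1-t}e^{C_1nh}\|q\|_\Omega.$$

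*Proof.* Put $v=(x-\xi)/h$. The hypothesis gives $|u_l(x)-u_l(\xi)|\le4h\sqrt{u_l(\xi)}+4h^2$. For the added affine constraints this yields $|v|\le C$. Taylor's formula then gives
$$|\nabla u_l(\xi)\cdot v|\le4\sqrt{u_l(\xi)}+Ch.$$
With $w$ as in (2.3) and a constant $A\ge1$, consider the parabola
$$\gamma(z)=\xi+zv+Az(z-h)w,\qquad\gamma(0)=\xi,\quad\gamma(h)=x.$$

Let $z$ be real with $2h\le|z|\le z_0$, where $z_0\le1/A$. Then $z^2/2\le z(z-h)\le3z^2/2$ and $|\gamma(z)-\xi|\le C|z|$. If $\nabla u_l(\xi)\cdot w\ge c_0$, we obtain
$$u_l(\gamma(z))\ge u_l(\xi)-4|z|\sqrt{u_l(\xi)}+\tfrac12Ac_0z^2-Cz^2\ge\big(\tfrac12Ac_0-4-C\big)z^2.$$
Otherwise $u_l(\gamma(z))\ge c_0-Cz_0$. These constants $C$ do not depend on $A$. Choosing $A$ large and then $z_0$ small, we get $\gamma(z)\in\Omega$ for $2h\le|z|\le z_0$. Set $h_0=z_0/4$.

Normalize $\|q\|_\Omega=1$, and write $q(\gamma(z))=\varphi_0(z^2)+z\varphi_1(z^2)$ with $\deg\varphi_i\le n$. On $[4h^2,z_0^2]$ we have $|\varphi_0|\le1$ and $|\varphi_1|\le1/(2h)$.

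Bernstein's lemma states that a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded at $\zeta\in\mathbb C$ by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^n$. For complex $|z|\le3h$, the point $z^2$ is within $13h^2$ of the endpoint $4h^2$. After an affine change of variable we thus get $|q(\gamma(z))|\le3e^{C_1nh}$ on this disc. Since $q\circ\gamma$ vanishes to order $t$ at $0$, Schwarz's lemma at $z=h$ concludes. ∎

### 2.3. A partition of unity made of squares

The weights are arbitrary, so the partition of unity has to consist of unweighted sums of squares.

**Lemma 2.4.** *Let $0<h\le1$ and let $s\ge1$ be an integer. There are univariate sums of squares $\psi_a$, indexed by the integers $0\le a<\pi/h$ and of degree at most $24s/h$, such that for $u=\sin^2(\theta/2)$ and $0\le\theta\le\pi/2$,*
$$\Big|\sum_a\psi_a(u)-1\Big|\le\eta_0,\qquad\sum_{a:\,|\theta-ah|>2h}\psi_a(u)\le\eta_0,\qquad\eta_0=\frac{26s}{h}e^{-s}.$$

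*Proof.* Let $\kappa=\lceil5/h\rceil$ and
$$f(\theta)=\Big(\frac{\sin((2\kappa+1)\theta/2)}{(2\kappa+1)\sin(\theta/2)}\Big)^s.$$
This even trigonometric polynomial has degree $\kappa s$, and $|f|\le(\pi/10)^s\le e^{-s}$ for $h\le|\theta|\le\pi$.

Put $Q=2\kappa s+1\le13s/h$, and let $\alpha,\alpha'$ run through the points $2\pi i/Q$ with $|i|\le\kappa s$. As $\deg f^2<Q$, the sum $Z=\sum_\alpha f(\theta-\alpha)^2$ is constant, and $Z\ge f(0)^2=1$. Set $f_\alpha=Z^{-1/2}f(\cdot-\alpha)$, so that $\sum_\alpha f_\alpha^2=1$. Define
$$H=\sum_{|\alpha'|\le h}f_{\alpha'}^2,\qquad 
\pi_\alpha=(f_\alpha+f_{-\alpha})^2+\sum_{|\alpha'|\le h}(f_\alpha f_{\alpha'}+f_{-\alpha}f_{-\alpha'})^2,$$
$$\psi_0=H^2,\qquad\psi_a=\sum_{ah<\alpha\le(a+1)h}\pi_\alpha\quad(a\ge1).$$
The function $H$ and the expressions squared in $\pi_\alpha$ are even in $\theta$. They are therefore polynomials in $u$, of degree at most $2\kappa s\le12s/h$.

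Expanding the squares gives
$$\pi_\alpha=(f_\alpha^2+f_{-\alpha}^2)(1+H)+2f_\alpha f_{-\alpha}\Big(1+\sum_{|\alpha'|\le h}f_{\alpha'}f_{-\alpha'}\Big).$$
Summed over $\alpha>h$, the first term gives $(1-H)(1+H)=1-\psi_0$. For $\theta\in[0,\pi/2]$ and $\alpha>h$ we have $|f_{-\alpha}|\le e^{-s}$, so the second term has modulus at most $4e^{-s}$. There are at most $Q/2$ such $\alpha$, which proves the first estimate.

Now let $|\theta-ah|>2h$. If $a=0$, then $\psi_0\le H\le Qe^{-2s}$. If $a\ge1$, each $\alpha$ occurring in $\psi_a$ satisfies $|f_{\pm\alpha}|\le e^{-s}$, whence $\pi_\alpha\le8e^{-2s}$. The total is at most $5Qe^{-2s}\le\eta_0$. ∎

### 2.4. Definition of $G$

Let $A_0\ge1$ be a constant, to be fixed in Section 3. Put
$$\tau=\Lambda^{-A_0},\qquad s=\lceil2A_0L\rceil,\qquad h=\frac{24s}{k}\sum_l\deg u_l,$$
with $h=\infty$ if $k=0$. Note that $e^{-s}\le\tau^2$.

If $h\le h_0$, set $t=\lceil C_1nh+s+1\rceil$. For $\nu=(\nu_1,\dots,\nu_{l_*})$ define
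$$\omega_\nu=\prod_l\psi_{\nu_l}(u_l),\qquad\Omega_\nu=\big\{x\in\Omega:|2\arcsin\sqrt{u_l(x)}-\nu_lh|\le2h\text{ for all }l\big\}.$$
If $h>h_0$, use a single patch $\Omega_\nu=\Omega$, with $\omega_\nu=1$ and $t=n+1$.

In both cases $\omega_\nu$ is a sum of squares of degree at most $k$, and each point lies in at most $5^{l_*}$ patches. In the first case $\eta_0\le2ne^{-s}\le1/2$, and we multiply the estimates of Lemma 2.4 over $l$. In both cases, for $x\in\Omega$,
$$\Big|\sum_{\nu:\,x\in\Omega_\nu}\omega_\nu(x)-1\Big|\le Cn\tau^2,\qquad\sum_{\nu:\,x\notin\Omega_\nu}\omega_\nu(x)\le Cn\tau^2. \tag{2.5}$$

Let $S_\nu=\{r:x_r\in\Omega_\nu\}$. Discard the patches for which $S_\nu$ is empty, and choose a data point $\xi_\nu$ in each of the others. By Lemma 2.3, or trivially when $t=n+1$,
$$q\in \mathrm P^n\text{ vanishes to order }t\text{ at }\xi_\nu\quad\Longrightarrow\quad\|q\|_{\Omega_\nu}\le\tau^2\|q\|_\Omega. \tag{2.6}$$

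Let $W_{\nu j}$ be the orthogonal complement, in $(\mathrm P^{n_j},|\cdot|_j)$, of the polynomials vanishing to order $t$ at $\xi_\nu$. Its dimension is at most $t^d$. Let $\phi_{\nu j}$ be a column vector whose entries form an orthonormal basis of $W_{\nu j}$. Define
$$B_\nu(x)=\operatorname{diag}_j\big(g_j(x)\,\phi_{\nu j}(x)\phi_{\nu j}(x)^t\big),\qquad B_{\nu r}=\sqrt{\omega_\nu(x_r)}\,B_\nu(x_r),\qquad y_{\nu r}=\sqrt{\omega_\nu(x_r)}\,y_r.$$

The function $G_\nu$ is given by (1.4) where $M_\nu=I+\sum_r\lambda_{\nu r}B_{\nu r}$ is positive definite, and is $+\infty$ elsewhere. We set $G=\sum_\nu G_\nu$. Writing $M_{\nu j}$ for the diagonal blocks of $M_\nu$, we put
$$p_\nu[\lambda]=\operatorname{tr}(B_\nu M_\nu^{-2})=\sum_jg_j\,\|M_{\nu j}^{-1}\phi_{\nu j}\|^2\in\Sigma_n,\qquad p[\lambda]=\sum_\nu\omega_\nu\,p_\nu[\lambda]\in\Sigma_{n+k}. \tag{2.7}$$
The decomposition is stored in this factored form, with $O(b^2)$ numbers per patch.

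The number of variables is $\sum_\nu|S_\nu|\le5^{l_*}m$. If $h\le h_0$, then $k\ge L$ and $t\le CnL/k$. If $h>h_0$, then $k\le CL$ and $t=n+1$. In both cases $t^d=O(b)$. The other assertions of item 1 follow from Lemma 2.1. ∎

## 3. Approximation of the data (Proof of Theorem 1.2 item 2)

In Sections 3.1 and 3.2 the constants $C$ do not depend on $A_0$. The number of patches is at most $\Lambda^C$, and so is the order of $B_\nu$, which never exceeds $j_*N$. By (2.4) and (2.5), $\|B_\nu(x)\|$ and $\omega_\nu(x)$ are also at most $\Lambda^C$ on $\Omega$.

Fix $p\in\Sigma_n(R)$, and $\lambda\in\mathcal D$ with $\|\nabla G(\lambda)\|\le1$.

### 3.1. Local estimates

By diagonalizing the Gram matrices, we may assume that (1.1) has at most $N$ squares for each weight. Each of them satisfies $\|q_{ij}\|_\Omega\le\sqrt R$.

Fix $\nu$, and let $\tilde q_{ij}=\langle c_{ij},\phi_{\nu j}\rangle$ be the orthogonal projection of $q_{ij}$ onto $W_{\nu j}$. By (2.4), both $\|c_{ij}\|$ and $\|\tilde q_{ij}\|_\Omega$ are at most $\Lambda^C$. The difference $q_{ij}-\tilde q_{ij}$ vanishes to order $t$ at $\xi_\nu$, so (2.6) bounds it by $\Lambda^C\tau^2$ on $\Omega_\nu$.

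Let $V$ be the positive semidefinite square root of $\operatorname{diag}_j(\sum_ic_{ij}c_{ij}^t)$. Then $\operatorname{tr}(B_\nu V^2)=\sum_{i,j}g_j\tilde q_{ij}^2$, and therefore
$$\|V-I\|_F\le\Lambda^C,\qquad\|p-\operatorname{tr}(B_\nu V^2)\|_{\Omega_\nu}\le\Lambda^C\tau^2.$$
Apply (2.1) to $G_\nu$ with $U=V$. Since $\|p\|_\Omega\le\Lambda^C$, we obtain
$$\sum_{r\in S_\nu}\omega_\nu(x_r)\big(p_\nu[\lambda](x_r)-y_r\big)^2\le\sum_{r\in S_\nu}\omega_\nu(x_r)\big(p(x_r)-y_r\big)^2+\|\nabla G_\nu\|^2+\Lambda^C\tau. \tag{3.1}$$

With $U=0$, inequality (2.1) gives $\tau\|M_\nu^{-1}-I\|_F^2\le\Lambda^C$. This controls the local solution outside its patch:
$$\|p_\nu[\lambda]\|_\Omega\le\Lambda^C/\tau. \tag{3.2}$$

### 3.2. Gluing

Write $p[\lambda](x_r)-y_r=e_r+e_r'$, where
$$e_r=\sum_{\nu:\,r\in S_\nu}\omega_\nu(x_r)\big(p_\nu[\lambda](x_r)-y_r\big),$$
$$e_r'=\Big(\sum_{\nu:\,r\in S_\nu}\omega_\nu(x_r)-1\Big)y_r+\sum_{\nu:\,r\notin S_\nu}\omega_\nu(x_r)\,p_\nu[\lambda](x_r).$$
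By (2.5) and (3.2), $|e_r'|\le\Lambda^C\tau$.

For $e_r$ we use the Cauchy–Schwarz inequality with weights $\omega_\nu(x_r)$, then sum (3.1) over $\nu$. Applying (2.5) at both steps gives
$$\sum_re_r^2\le(1+Cn\tau^2)\sum_\nu\sum_{r\in S_\nu}\omega_\nu(x_r)\big(p_\nu[\lambda](x_r)-y_r\big)^2\le\|p-y\|_2^2+\|\nabla G\|^2+\Lambda^C\tau.$$
Hence
$$\|p[\lambda]-y\|_2\le\|p-y\|_2+\|\nabla G\|+\Lambda^{C_2}\sqrt\tau,$$
with $C_2$ independent of $A_0$. We now fix $A_0=2C_2+2$. The last term is then $1/\Lambda\le\varepsilon$, which proves (1.5). ∎

### 3.3. Exact decomposition in the limit

With a single patch, the construction solves the positive interpolation problem of [5] whenever it has a solution. Neither a perturbation of $p$ nor linear independence is needed.

**Proposition 3.1.** *Let $k=0$, let the points be unisolvent for $\mathrm P^n$, and let $y_r=p(x_r)$ with $p\in\Sigma_n$. Let $\lambda_*$ be the critical point of $G$. As $\varepsilon\to0$, the matrix $M(\lambda_*)^{-1}$ converges, and its limit gives through (2.7) an exact decomposition (1.1) of $p$.*

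*Proof.* We omit the index $\nu$. Only $\tau$ depends on $\varepsilon$, and $\tau\to0$. The closed convex set $\{X\succeq0:\mathcal A(X)=y\}$ is non-empty. On it, the function
$$\|X^{1/2}-I\|_F^2=\operatorname{tr}(X-2X^{1/2}+I)$$
is coercive and strictly convex. Let $X_0$ be its minimizer.

Put $U_\tau=M(\lambda_*)^{-1}$. Inequality (2.1) gives
$$\|\mathcal A(U_\tau^2)-y\|^2+\tau\|U_\tau-I\|_F^2\le\tau\|X_0^{1/2}-I\|_F^2.$$
So $U_\tau$ is bounded. Every limit point $U$ is positive semidefinite, and $U^2$ is feasible and optimal. Thus $U=X_0^{1/2}$. The polynomial $\operatorname{tr}(B X_0)$ takes the values $y_r$, and it equals $p$ by unisolvence. ∎

## 4. Numerical algorithm (Proof of Theorem 1.2 item 3)

The functions $G_\nu$ are minimized independently. Fix one of them and use the notation of Section 2.1, with $\mu=|S_\nu|$ and $\beta=O(b)$. The quantities $\beta$, $\|\mathcal A\|$, $\|z\|$ and $1/\tau$ are at most $\Lambda^C$.

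### 4.1. Elimination of redundant variables

The matrix $M(\lambda)$ depends only on the projection of $\lambda$ onto the range of $\mathcal A$. On the orthogonal complement, $F$ is minimized explicitly at $-2z^\perp/\tau$, where $z^\perp$ is the component of $z$ in that complement. An orthonormal basis of the range, and the corresponding matrices, cost $O(\mu\beta^4)$ operations.

We may therefore assume that the matrices are linearly independent and that their number is $\mu'\le\min(\mu,\beta^2)$. If $\mu'=0$, nothing remains to be done.

### 4.2. Newton steps

We use the standard bound for the barrier method [12, Theorem 2.4.1]. Let $\mathcal Q$ be a bounded open convex set with a self-concordant barrier of parameter $\vartheta$, and start from the center of a ball of radius $\rho$ contained in $\mathcal Q$. Then a linear function is minimized over $\mathcal Q$, up to $\epsilon$ times its oscillation, in
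$$O\Big(\sqrt\vartheta\,\log\frac{\vartheta\operatorname{diam}\mathcal Q}{\rho\,\epsilon}\Big)$$
Newton steps.

We minimize $\zeta$ over $\mathcal Q=\{(\lambda,\zeta):F(\lambda)<\zeta<\beta+2\}$. The next lemma is an instance of the compatibility rule of Nesterov and Nemirovskii [10, Section 5.1]. We include the computation.

**Lemma 4.1.** *Let $\Psi=-\log(\zeta-F(\lambda))-\log\det M(\lambda)$. Then $\Psi-\log(\beta+2-\zeta)$ is a self-concordant barrier for $\mathcal Q$ with parameter at most $\beta+2$.*

*Proof.* Differentiate along a line, with $E$ as in (2.2). Put
$$a_1=\frac{F'-\zeta'}{\zeta-F},\qquad a_2=\frac{F''}{\zeta-F}\ge0,\qquad a_3=\|E\|_F.$$
Then $\Psi'=a_1-\operatorname{tr}E$ and $\Psi''=a_1^2+a_2+a_3^2>0$. Hence $\Psi'^2\le(\beta+1)\Psi''$.

By (2.2), $|F'''|\le3a_3F''$. Normalizing the direction so that $\Psi''=1$, we find
$$|\Psi'''|\le2|a_1|^3+3|a_1|a_2+3a_2a_3+2a_3^3=(|a_1|+a_3)\big(3-(|a_1|+a_3)^2\big)\le2.$$
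The remaining logarithm adds $1$ to the parameter, and the sum tends to infinity at $\partial\mathcal Q$. ∎

On the sublevel set $\{F\le\beta+2\}$, the quadratic term gives $\|\lambda\|\le\Lambda^C$, and then $\operatorname{tr}M^{-1}\le\Lambda^C$. Hence $\operatorname{diam}\mathcal Q\le\Lambda^C$, and the Hessian of $F$ is bounded on this set by some $H\le\Lambda^C$. Since $F(0)=\beta$, the set $\mathcal Q$ contains a ball of radius $\Lambda^{-C}$ centered at $(0,\beta+1)$.

From a point $\lambda$ of the sublevel set, $F$ decreases along the segment to $\lambda-\nabla F(\lambda)/H$, so this segment stays in the set. It follows that
$$\|\nabla F(\lambda)\|^2\le2H\,(F(\lambda)-\min F).$$
Consequently $O(\sqrt b\,L)$ Newton steps give $\|\nabla G_\nu\|^2\le\varepsilon^2/(5^{l_*}m)$ on every patch, and so $\|\nabla G\|\le\varepsilon$.

One step on one patch costs $O(\mu'\beta^3+\mu'^2\beta^2+\mu'^3)=O(\mu b^4)$ operations. Summing over patches and steps gives $O(mb^{9/2}L)$. The bound on the assembly is proved in Appendix A. ∎

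### 4.3. Choice of the points (Proof of Corollary 1.3)

We need $m=O(N)$ points such that
$$\|q\|_{\mathbb K}\le n^{C_3}\max_r|q(x_r)|\qquad\text{for all }q\in \mathrm P^{2n}. \tag{4.1}$$
Fekete points of degree $2n$, which maximize the modulus of the Vandermonde determinant, have this property because their Lagrange polynomials are bounded by $1$.

A product of simplices is the image of $[0,1]^d$ under collapsed coordinates. On each simplex these give the barycentric coordinates as $t_1,\ (1-t_1)t_2,\dots$, so the map is affine in each variable. The image of the tensor Chebyshev grid with $(2n+1)^d$ points then satisfies (4.1), since its Lebesgue constant is $O(\log^dn)$.

Apply Theorem 1.2 with $k=\lceil\delta n\rceil$, with $R=n^C$ from (1.2), and with accuracy $\varepsilon n^{-C_3}/2$. The infimum in (1.5) is zero, so (4.1) gives $\|p-p[\lambda]\|_{\mathbb K}\le\varepsilon$. Finally $L=O(\log(n/\varepsilon))$ and $b\le(L/\delta)^d$. ∎

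## 5. Optimal order of the matrices (Proof of Theorem 1.4)

Here $\|\cdot\|$ is the uniform norm on $[-1,1]^d$, and $T_\ell$ is the Chebyshev polynomial of degree $\ell$. We take $L=\log(1/\varepsilon)$ and $b=(nL/(k+L))^d$.

The proof uses a random polynomial $q$ with many real zeros. Any approximate decomposition of $q^2$ must involve an approximate multiple $q\chi$ with $\deg\chi\le k$. This multiple determines $q$ wherever $\chi$ is not too small, and the first lemma shows that this happens at many points.

**Lemma 5.1.** *Let $\chi$ be a univariate polynomial of degree at most $k$. Let $t\ge40(k+1)$ and $u\ge3$. Then $|\chi|\ge e^{-u}\|\chi\|_{[-1,1]}$ at no fewer than $c\,t\min(1,u/(k+1))$ zeros of $T_t$.*

*Proof.* Normalize $\varphi(\theta)=\chi(\cos\theta)$ so that $\max|\varphi|=|\varphi(\theta_0)|=1$, with $\theta_0\in[0,\pi]$. Put
$$v=\Big\lfloor \frac t{40(k+1)}\Big\rfloor,\qquad s=\min(k+1,\lfloor u/3\rfloor),\qquad D=\frac{v\pi}t.$$
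Among the angles $(2i-1)\pi/(2t)$, $1\le i\le t$, choose $2sv$ consecutive ones within $2sD$ of $\theta_0$.

Suppose that $|\varphi|<e^{-u}$ at $sv$ of them. Keeping every $v$-th such angle gives $\theta_1<\dots<\theta_s$ with gaps at least $D$. Interpolate $\varphi$ at these points by an algebraic polynomial in $\theta$, and evaluate at $\theta_0$. Bernstein's inequality $|\varphi^{(s)}|\le k^s$ bounds the remainder, so
$$1\le e^{-u}\sum_{i=1}^s\frac{(2s)^{s-1}}{(i-1)!\,(s-i)!}+\frac{(2skD)^s}{s!}\le\frac{e^{-u}(4e)^s}4+\Big(\frac{e\pi}{20}\Big)^s<1.$$
This is impossible. Hence $|\varphi|\ge e^{-u}$ at more than $sv$ angles. ∎

### 5.1. A random square

Put $\ell=\lfloor n/2\rfloor$ and $t=\lfloor\ell/(2d)\rfloor$. With $c$ small and $C$ large in the statement, we have $t\ge40(k+1)$ and $t+k\le\ell$. Moreover, tensor interpolation at Chebyshev zeros, with at most $n$ points per direction, has Lebesgue constant at most $n$.

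Let $\Xi$ be the tensor grid of zeros of $T_t$. Let $f$ be the polynomial of degree less than $t$ in each variable whose values on $\Xi$ are independent and uniform in $[-n^{-3},n^{-3}]$. Then $\|f\|\le n^{-2}$. The polynomial
$$q=T_\ell(x_1)+f$$
has degree $\ell$, and $1/2\le\|q\|\le2$.

For $w\in \mathrm P^{\ell+k}$, let $\chi_w\in \mathrm P^k$ be the quotient of the Euclidean division of $w$ by $T_\ell(x_1)$ in the variable $x_1$. The map $w\mapsto\chi_w$ is linear and does not depend on $f$.

**Lemma 5.2.** *Put $\rho=\varepsilon^{1/3}$. For every realization of $f$, some $W_\nu\cap \mathrm P^{\ell+k}$ contains a polynomial $w$ with*
$$\|\chi_w\|=1,\qquad\|w\|\le3,\qquad\|w-q\chi_w\|\le\rho.$$

*Proof.* Apply the hypothesis of the theorem to $q^2/4$. The approximating sum has norm at least $1/32$. By Carathéodory's theorem for cones, it can be rewritten with $O(n^d)$ terms of the same form. One term $gw^2$ therefore has $\|w\|\ge cn^{-d/2}$ and $\deg w\le\ell+k$. All terms are non-negative on $\mathbb K$, so $gw^2\le\varepsilon$ at the zeros of $q$ in $\mathbb K$.

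Let $e=w-q\chi_w$. Since $t+k\le\ell$, its degree in $x_1$ is less than $\ell$. Its degree in each other variable is less than $n$.

Let $\cos\theta$ be a zero of $T_\ell$, and let $x'=(x_2,\dots,x_d)$ lie on the tensor grid of zeros of $T_n$. By the intermediate value theorem, $q(\cos\theta',x')=0$ for some $\theta'$ with $|\theta'-\theta|\le2/(\ell n^2)$. At this zero $g\ge cn^{-2d}$, and so $|e|=|w|\le Cn^d\sqrt\varepsilon$. Bernstein's inequality gives
$$|e(\cos\theta,x')|\le Cn^d\sqrt\varepsilon+2n^{-2}\|e\|.$$
Interpolating on this grid and absorbing the last term, we get $\|e\|\le Cn^{d+1}\sqrt\varepsilon$.

As $\varepsilon\le n^{-C}$, it follows that $\|\chi_w\|\ge(\|w\|-\|e\|)/2\ge cn^{-d/2}$. Dividing $w$ by $\|\chi_w\|$ proves the lemma. ∎

### 5.2. Counting

For each $\nu$, consider the set of $w\in W_\nu\cap \mathrm P^{\ell+k}$ with $\|\chi_w\|=1$ and $\|w\|\le3$. By a comparison of volumes, it contains a $\rho$-net for the norm $\max(\|w\|,\|\chi_w\|)$ with at most $(7/\rho)^\beta$ elements. These nets do not depend on $f$. By Lemma 5.2, for every $f$ some element $w$ of some net satisfies
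$$\|w-q\chi_w\|\le4\rho. \tag{5.1}$$

Now fix an element $w$ of a net. Starting from a maximum point of $|\chi_w|$, apply Lemma 5.1 in each variable in turn, with $u=L/(6d)$. This gives at least $cb$ points $\xi\in\Xi$ with $|\chi_w(\xi)|\ge e^{-L/6}=\rho^{1/2}$.

At each of them, (5.1) confines $f(\xi)$ to a fixed interval of length at most $8\rho^{1/2}$. This event has probability at most $4n^3\rho^{1/2}\le\rho^{1/4}$. By independence and the union bound,
$$1\le J\,(7/\rho)^\beta\rho^{cb/4}.$$
Taking logarithms proves Theorem 1.4. ∎

**Remark 5.3.** With the points of Section 4.3, the decomposition (2.7) is of the type considered in Theorem 1.4. Its spaces are the $\chi W_{\nu j}$, where $\chi^2$ runs through the squares that make up $\omega_\nu$. They do not depend on $p$, their number is $n^{O(1)}$, and their dimension is $O(b)$. The upper and lower bounds therefore agree up to a constant for large $n$. For $k=0$, polynomially many spaces can suffice only if some have dimension of order $N$.

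## 6. Concluding remarks

In fixed dimension, a small relative increase of the degree makes the computation of a SOS from point values a local problem. The trace-inverse function of [5], once regularized, solves each local problem. It also gives the bound (3.2), which is what allows the local solutions to be glued. Three questions remain.

- The constants and logarithmic powers grow quickly with $d$, and we report no numerical experiments. The degree from which localization pays in practice, and the effect of rounding, have to be studied.
- On regular sets other than products of simplices, only the minimization is proved to take nearly linear time. A fast assembly would follow from a rapidly computable reproducing kernel for a norm satisfying (2.4).
- On singular sets, such as cusps, the size $R$ is measured on a box containing $\mathbb K$. If it is exponential in $n$, the construction falls back to a single patch. We do not know whether Corollary 1.3 holds there.

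## Appendix A. Assembly on products of simplices

**Lemma A.1.** *Let $\Omega$ be a product of simplices and $\ell\le n$. There is a Euclidean norm on $\mathrm P^\ell$ satisfying (2.4) whose reproducing kernel $\mathcal K(x,x')$ is computed with $O(\log n)$ additions and multiplications.*

*Proof.* Let $\Omega=\Delta_1\times\dots\times\Delta_a$. Let $S$ be the unit sphere of $\mathbb R^{2d+2}$, with coordinates $v_0,\dots,v_{2d+1}$ and its uniform probability measure. Let $\mathcal H_i$ be the space of spherical harmonics of degree $i$. Their reproducing kernels $Z_i$ satisfy Poisson's formula
$$\sum_{i\ge0}z^iZ_i(v,v')=\frac{1-z^2}{(1-2z\langle v,v'\rangle+z^2)^{d+1}}.$$
Set
$$\mathcal H=\bigoplus_{i_1+\dots+i_a\le\ell}\mathcal H_{2i_1}\otimes\dots\otimes\mathcal H_{2i_a}\subset L^2(S^a).$$

Define $\Pi:\mathcal H\to \mathrm P^\ell$ as follows. In the factor belonging to a simplex with barycentric coordinates $\mu_0,\dots,\mu_{d'}$, substitute $v=(\pm\sqrt{\mu_0},\dots,\pm\sqrt{\mu_{d'}},0,\dots,0)$. Then average over all signs. Since $\mathcal H$ is invariant under rotations of each factor,
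$$\|\Pi f\|_\Omega\le\|f\|_\infty\le(\dim\mathcal H)^{1/2}\|f\|_{L^2}.$$

Conversely, given $q\in \mathrm P^\ell$, substitute $\mu_i=v_i^2$ for $1\le i\le d'$ and $\mu_0=1-\sum_{i=1}^{d'}v_i^2$ in each simplex. This gives $f\in\mathcal H$ with $\Pi f=q$ and $\|f\|_{L^2}\le\|q\|_\Omega$. So the quotient norm $\min\{\|f\|_{L^2}:\Pi f=q\}$ satisfies (2.4).

Its reproducing kernel is obtained by applying $\Pi$ in both variables to the kernel of $\mathcal H$. Averaging over signs removes the odd harmonics. Hence $\mathcal K(x,x')$ is the coefficient of $z^{2\ell}$ in
$$\frac1{1-z^2}\prod_{\Delta}\ \operatorname*{mean}_{\pm}\ \frac{1-z^2}{\big(1-2z\sum_i\pm\sqrt{\mu_i(x)\mu_i(x')}+z^2\big)^{d+1}}.$$

Reduce this expression to a common denominator. By invariance under sign changes, the numerator and denominator are polynomials in $(z,x,x')$. They do not depend on $\ell$, and the denominator equals $1$ at $z=0$. The coefficients in $z$ thus satisfy a linear recurrence of bounded order, whose coefficients are fixed polynomials in $(x,x')$. Binary powering of its companion matrix proves the claim. ∎

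Take $\ell=n_j$. The space $W_{\nu j}$ is spanned by the polynomials $\partial_{x'}^\alpha\mathcal K(\cdot,\xi_\nu)$ with $|\alpha|<t$. Their Gram matrix has entries $\partial_x^{\alpha'}\partial_{x'}^\alpha\mathcal K(\xi_\nu,\xi_\nu)$. These entries, and the values of the spanning polynomials at a data point, are obtained by running the program of Lemma A.1 on truncated Taylor series with $O(b^2)$ coefficients. Each run costs $O(b^4\log n)$ operations. Gram–Schmidt orthonormalization, discarding zero vectors, costs $O(b^3)$ per patch. All the matrices $B_\nu(x_r)$, $r\in S_\nu$, therefore cost $O(mb^4\log n)$.

It remains to evaluate the partition of unity when $h\le h_0$. Sorting the points into patches costs $O(m\log m)$. The constant $Z$ of Lemma 2.4 costs $O(n\log n)$, since $Q$ and $s$ are at most $n$. An interval of length $2h$ contains $O(s)$ angles $\alpha$, so each value $\omega_\nu(x_r)$ costs $O(s^2)$. This is $O(b^2)$ because $s\le t$. The total is $O(mb^4L+n\log n)$, which completes the proof of Theorem 1.2. ∎
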